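# Optimal control of a quasilinear wave equation beyond gradient blow-up, by a Goursat-Darboux system with a free curvilinear boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an extremum principle of Pontryagin's type for the equation $u_{tt}-c(u)(c(u)u_x)_x=g(t,x,u,v)$ on the line, in the class of conservative solutions with compactly supported data of finite energy. The controls act on the source and on the initial velocity. They are measurable, with values in arbitrary compact sets, and the cost consists of integrals of functions of $u$ and the controls. No smallness, genericity or piecewise regularity of the optimal solution is assumed, and its gradient may blow up. We show that the problem is equivalent to a Goursat-Darboux control problem over a domain whose curvilinear boundary moves with the control. The condition for the initial velocity contains a quadratic term, which cannot be omitted.

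## 1. Introduction.

Necessary conditions of Pontryagin's type for controlled Goursat-Darboux systems

$$y_{\xi\eta}=f(\xi,\eta,y,y_\xi,y_\eta,v)\qquad\text{--- (1.1)}$$

over a rectangle are classical [PS, S]. Belbas [Be] treated domains bounded by a prescribed non-increasing curve, partly because such domains appear when a hyperbolic control problem is rewritten in characteristic coordinates. For a semilinear equation, that curve is known in advance. For a quasilinear equation, it depends on the control, and the change of coordinates degenerates wherever the gradient of the solution blows up.

We overcome both obstacles for the variational wave equation

$$u_{tt}-c(u)\big(c(u)u_x\big)_x=g(t,x,u,v(t,x)),\qquad u(0,\cdot)=u_0,\quad u_t(0,\cdot)=u_1+w,\qquad\text{--- (1.2)}$$

with controls $v$ and $w$. This equation describes orientation waves in nematic liquid crystals [HS]. Even for $g=0$ and smooth data, the gradient can become unbounded in finite time [GHZ]. For $g=0$, Bressan and Zheng [BZ] continued the solutions globally as Hölder continuous *conservative* solutions, and Bressan, Chen and Zhang [BCZ] proved that these are unique. We minimize, over conservative solutions and their controls, the functional

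$$J=\int_0^T\!\!\int L(t,x,u,v)\,dx\,dt+\int\Phi(x,u(T,x))\,dx+\int_{-r}^{r}\ell(x,w)\,dx.\qquad\text{--- (1.3)}$$

Our main result is Theorem 5.1. Suppose that $c$ is $C^2$, bounded, uniformly positive and of bounded slope, that the data have finite energy and compact support, and that $g,L,\Phi,\ell$ satisfy the regularity and support conditions of section 2. Then every optimal process has a bounded co-state $\psi=(\psi_1,\dots,\psi_5)$, the unique solution of a linear Volterra equation, with the following property. Put

$$\varphi=\frac{\psi_3+2\psi_4(u_t+cu_x)+2\psi_5(u_t-cu_x)}{2c},\qquad \chi=\frac{\psi_4+\psi_5}{2c}\Big|_{t=0}.\qquad\text{--- (1.4)}$$

Then, almost everywhere, $v(t,x)$ minimizes $L+\varphi g$ over its control set, and $w(x)$ minimizes

$$\omega\mapsto\ell(x,\omega)+\varphi(0,x)(\omega-w(x))+\chi(x)(\omega-w(x))^2\qquad\text{--- (1.5)}$$

over its control set. Finitely many constraints of the form (1.3) are allowed, provided their integrands $L$ do not depend on $v$ at $t=T$.

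For quasilinear hyperbolic systems, the maximum principles known to us assume that the optimal solution is smooth or piecewise regular [BM, BS]. A more developed sensitivity calculus exists for scalar conservation laws [U]. For (1.2) with $g=0$, tangent vectors were used in [BC] to construct a Lipschitz metric, after a reduction to generic piecewise smooth solutions. We know of no earlier optimality condition for (1.2) that is valid after blow-up. The formal adjoint equation is of little help, since it contains the coefficient $c'(u)(c(u)u_x)_x$.

The proof has three ingredients.

(1). Every conservative solution, with a merely measurable source, comes from a bounded solution of a system (1.1), and conversely (Theorem 2.1). The system is a forced variant of that of Holden and Raynaud [HR], and the construction of characteristics extends the method of [BCZ].

(2). We vary the controls in characteristic coordinates. Since $f$ is bilinear in $(y_\xi,y_\eta)$, this loses no derivatives and never requires the inverse change of coordinates to be regular.

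(3). The line $t=T$ becomes a free curve, on which the gradient of $t$ may vanish and the control has no trace. We obtain a one-sided expansion for the motion of this curve that is nevertheless linear in the variation. The analogous difficulty for ordinary differential equations is that of a free final time with measurable data [CLV].

We do not treat costs that depend on derivatives of $u$, and we do not prove that optimal controls exist in general. Every measurable $v$ has a conservative solution, but we do not claim that it is unique. For this reason the minimization is over triples $(u,v,w)$.

## 2. Statement of the problem.

We fix $T,r>0$ and assume the following throughout.

(H1) $c\in C^2(\mathbb R)$, $0<c_-\le c\le c_+$, and $c'$ is bounded.

(H2) $u_0\in H^1(\mathbb R)$ and $u_1\in L^2(\mathbb R)$ vanish for $|x|\ge r$. The set $\mathbf V$ is a compact metric space, and $\mathbf W\subset\mathbb R$ is compact.

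(H3) $g$, $L$ and their first derivatives in $(t,x,u)$ are continuous on $\mathbb R^3\times\mathbf V$. The function $\Phi$ is $C^1$, and $\ell$ is continuous. The function $g$ is bounded and vanishes for $|x|\ge r$, while $L$ and $\Phi$ vanish for large $|x|$.

The controls are Borel functions $v:[0,T]\times\mathbb R\to\mathbf V$ and $w:[-r,r]\to\mathbf W$, the latter extended by zero. We set

$$k=\frac{c'(u)}{4c(u)},\qquad R=u_t+cu_x,\qquad S=u_t-cu_x,\qquad R_0,\,S_0=u_1+w\pm c(u_0)u_0'.\qquad\text{--- (2.1)}$$

**Definition 2.1.** A triple $(u,v,w)$ is a *conservative process* if $u$ is continuous on $[0,T]\times\mathbb R$, $u(0,\cdot)=u_0$, $u_t,u_x\in L^\infty(0,T;L^2)$, and there are finite nonnegative measures $\mu^t,\nu^t$, weakly continuous in $t$, such that:

(i) $u(t,\cdot)$, $\mu^t$ and $\nu^t$ vanish for $|x|>r+c_+t$;

(ii) for almost every $t$, the absolutely continuous parts of $\mu^t,\nu^t$ are $R^2dx,\ S^2dx$, and their singular parts are concentrated on $\{c'(u)=0\}$;

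(iii) $k(R^2S-RS^2)$ is integrable, and the equations

$$\begin{aligned}
R_t-(cR)_x=S_t+(cS)_x&=a_1:=g-k(R-S)^2,\\
\mu_t-(c\mu)_x&=a_2:=2gR+2k(R^2S-RS^2),\\
\nu_t+(c\nu)_x&=a_2':=2gS-2k(R^2S-RS^2)
\end{aligned}\qquad\text{--- (2.2)}$$

hold in distributions, with initial values $R_0,\ S_0,\ R_0^2dx,\ S_0^2dx$. ///

The first line of (2.2) is (1.2) in weak form. The others are the energy balances of the two families of waves. For $g=0$, these are the conditions used in [BCZ], together with finite propagation speed. We always use the representatives of $R,S$ that are weakly continuous from $[0,T]$ to $L^2$.

Let $J_0,\dots,J_N$ be functionals of the form (1.3), with data $(L_i,\Phi_i,\ell_i)$ satisfying (H3), and let $\mathbf C\subset\mathbb R^N$ be closed and convex. The case $N=0$ is allowed. We assume:

(H4) For $i\ge1$, $L_i(T,x,u,v)$ does not depend on $v$.

The problem is to

$$\text{minimize }J_0\text{ over all conservative processes with }(J_1,\dots,J_N)\in\mathbf C.\qquad\text{--- (2.3)}$$

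We now introduce the Goursat-Darboux system. Let $\bar x$ be the inverse of $x\mapsto\int_0^x(1+u_0'^2+u_1^2)$, and put

$$\Sigma=\{(\xi,\eta):0\le\xi+\eta\le\sigma_*\},\qquad\sigma_*=2c_+(T+1)+\int(u_0'^2+u_1^2)\,dx.$$

The state is $y=(t,x,u,y^4,y^5)$, a function on $\Sigma$. We write $p=y_\xi$, $q=y_\eta$, and

$$P=(P_0,P_1,P_2)=(t_\xi,u_\xi,y^4_\xi),\qquad Q=(Q_0,Q_1,Q_2)=(t_\eta,u_\eta,y^5_\eta).\qquad\text{--- (2.4)}$$

The system is $y_{\xi\eta}=f(y,p,q,v)$, where

$$\begin{aligned}
f^1&=-2k(P_0Q_1+P_1Q_0),\\
f^2&=2kc(P_0Q_1-P_1Q_0),\\
f^3&=gP_0Q_0-k(P_2Q_0+2P_1Q_1+P_0Q_2),\\
f^4&=2gP_1Q_0-2k(P_2Q_1+P_1Q_2),\\
f^5&=2gP_0Q_1-2k(P_2Q_1+P_1Q_2).
\end{aligned}\qquad\text{--- (2.5)}$$

The data at the point $(\sigma,-\sigma)$ are

$$y^0=(0,\bar x,u_0,0,0),\qquad n=\frac{\bar x'}{2c(u_0)}\,(1,\,0,\,u_1+w,\,R_0^2,\,S_0^2),$$

with functions of $x$ evaluated at $\bar x(\sigma)$. The choice of $\bar x$ makes $(y^0)'$ and $n$ bounded. With $D(\xi,\eta)=\{(\xi',\eta')\in\Sigma:\xi'\le\xi,\ \eta'\le\eta\}$, the integral form of the system is

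$$y(\xi,\eta)=\tfrac12\big[y^0(\xi)+y^0(-\eta)\big]+\int_{-\eta}^{\xi}n\,d\sigma+\iint_{D(\xi,\eta)}f.\qquad\text{--- (2.6)}$$

Consequently

$$p=\tfrac12(y^0)'(\xi)+n(\xi)+\int_{-\xi}^{\eta}f\,d\eta',\qquad q=-\tfrac12(y^0)'(-\eta)+n(-\eta)+\int_{-\eta}^{\xi}f\,d\xi'.\qquad\text{--- (2.7)}$$

Thus $p$ is defined for almost all $\xi$ and all $\eta$, and $q$ for almost all $\eta$ and all $\xi$. We write

$$\Lambda=(t,x),\qquad G=\{(\xi,\eta)\in\Sigma:t<T\},\qquad\mathcal N=\{P_0Q_0=0\}.$$

**Theorem 2.1.** Assume (H1)-(H3).

(a) For every measurable $v:\Sigma\to\mathbf V$ and every $w$, (2.6) has a unique solution with bounded $p,q$, and the bounds do not depend on the controls. It satisfies

$$P_0,P_2,Q_0,Q_2\ge0,\quad P_1^2=P_0P_2,\quad Q_1^2=Q_0Q_2,\quad x_\xi=cP_0,\quad x_\eta=-cQ_0.\qquad\text{--- (2.8)}$$

Moreover, $t>T$ on the upper edge of $\Sigma$, $f=0$ almost everywhere on $\mathcal N$, and $y$ is independent of the controls outside a fixed bounded set.

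(b) $\Lambda$ maps $G$ onto $[0,T)\times\mathbb R$, almost every point has exactly one preimage, and $dx\,dt=2cP_0Q_0\,d\xi\,d\eta$. We have $y^3=u\circ\Lambda$ for a function $u$ that is Hölder continuous of exponent $1/2$ on $\Lambda(\Sigma)$. The triple $(u,v\circ\Lambda^{-1},w)$ is a conservative process, with $R=P_1/P_0$ and $S=Q_1/Q_0$.

(c) Every conservative process is obtained in this way.

(d) Every pair of controls $v(t,x)$, $w(x)$ belongs to at least one conservative process, and to exactly one if $g$ does not depend on $v$.

The proof is given in appendices A and B.

Since $t$ is non-decreasing in each variable, the boundary of $G$ in $\Sigma$ is a non-increasing curve $\gamma$, which may have flat parts. We orient it from left to right. Let $B_\xi$ be the first point of the vertical line with abscissa $\xi$ at which $t=T$, and let $A_\eta$ be the corresponding point of the horizontal line with ordinate $\eta$.

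The map $x:\gamma\to\mathbb R$ is non-decreasing and onto. Hence a function on $\gamma$ can be read as a function of $x$, apart from countably many values. In appendix A we also prove that, as measures on $\gamma$,

$$2cP_i(B_\xi)\,d\xi=R(T,x)^i\,dx,\qquad 2cQ_i(A_\eta)\,|d\eta|=S(T,x)^i\,dx,\qquad i=0,1.\qquad\text{--- (2.9)}$$

## 3. Hamiltonian equations.

We fix a conservative process and represent it as in Theorem 2.1(c), so that $v$ is now a function on $\Sigma$. A functional (1.3) becomes

$$J=\iint_G2cLP_0Q_0\,d\xi\,d\eta+\int_\gamma\Phi\,dx+\int_{-r}^r\ell\,dx.\qquad\text{--- (3.1)}$$

The Hamiltonian is

$$H(y,p,q,\psi,v)=2c(u)L(t,x,u,v)P_0Q_0+\psi\cdot f(y,p,q,v).\qquad\text{--- (3.2)}$$

It is bilinear in $(p,q)$. With $L_*(t,x,u)=\min_{\mathbf V}L(t,x,u,\cdot)$, we define the integrable function

$$\beta(x)=\big(-L_*-\Phi_uu_t,\ -\Phi_uu_x,\ \Phi_u,\ 0,\ 0\big)\Big|_{t=T}.\qquad\text{--- (3.3)}$$

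This function supplies the side conditions, and its form will be justified in section 4. Let $E(\xi,\eta)=\{(\xi',\eta')\in G:\xi'\ge\xi,\ \eta'\ge\eta\}$. The co-state is defined by

$$\psi(\xi,\eta)=\int_{x(B_\xi)}^{x(A_\eta)}\beta\,dx+\iint_{E(\xi,\eta)}H_y+\int_{(\xi,\eta)}^{B_\xi}H_p\,d\eta'+\int_{(\xi,\eta)}^{A_\eta}H_q\,d\xi',\qquad\text{--- (3.4)}$$

where the derivatives of $H$ are evaluated along $(y,p,q,\psi,v)$. The right-hand side also defines $\psi(\sigma,-\sigma)$ for almost all $\sigma$.

Quantities belonging to a second pair of controls $(\tilde v,\tilde w)$ will carry a tilde. The symbol $\Delta$ denotes a difference taken at the same point $(\xi,\eta)$.

**Theorem 3.1.** Equation (3.4) has a unique solution $\psi\in L^\infty(G;\mathbb R^5)$. In the interior of $G$, it satisfies in distributions

$$\psi_{\xi\eta}=H_y-\frac{D}{D\xi}H_p-\frac{D}{D\eta}H_q,\qquad\text{--- (3.5)}$$

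where $D$ indicates total derivatives. For every second pair of controls,

$$\iint_G\big(H_y\Delta y+H_p\Delta p+H_q\Delta q-\psi\cdot\Delta y_{\xi\eta}\big)=\int\psi(\sigma,-\sigma)\cdot\Delta n\,d\sigma-\int_\gamma\beta\cdot\Delta y\,dx.\qquad\text{--- (3.6)}$$

**Proof:** The right-hand side of (3.4) is an affine map of $L^\infty(G)$. In the norm $\operatorname{ess\,sup}e^{\rho(\xi+\eta)}|\psi|$, with $\rho\ge1$, its linear part has norm at most $C/\rho$. It is therefore a contraction for large $\rho$.

The first term of (3.4) is a function of $\eta$ minus a function of $\xi$. Applying $\partial_\xi\partial_\eta$ thus gives (3.5).

For (3.6), express $\Delta y,\Delta p,\Delta q$ by (2.6) and (2.7), and apply Fubini's theorem to

$$\iint_G(H_y\Delta y+H_p\Delta p+H_q\Delta q)+\int_\gamma\beta\cdot\Delta y\,dx.$$

The value of $\Delta y_{\xi\eta}$ at $(\xi,\eta)\in G$ contributes to $\Delta y$ on $E(\xi,\eta)$ and on the arc $B_\xi A_\eta$. It contributes to $\Delta p$ on the segment ending at $B_\xi$, and to $\Delta q$ on the segment ending at $A_\eta$. Its total coefficient is therefore the right-hand side of (3.4). The value $\Delta n(\sigma)$ contributes in the same way from the point $(\sigma,-\sigma)$. ///

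**Lemma 3.1.** For any two pairs of controls, let $d=|\{\tilde v\ne v\}|+\int|\Delta n|\,d\sigma$. Then

$$\sup|\Delta y|+\int\sup_\eta|\Delta p|\,d\xi+\int\sup_\xi|\Delta q|\,d\eta\le Cd.\qquad\text{--- (3.7)}$$

In particular, the total variation of $\Delta y$ along $\gamma$ is at most $Cd$.

**Proof:** Let $K(s)=\int|\Delta n|+\iint_{\xi+\eta\le s}|\Delta y_{\xi\eta}|$. By (2.6) and (2.7), on the line $\xi+\eta=s$ each of $\sup|\Delta y|$, $\int|\Delta p|\,d\xi$ and $\int|\Delta q|\,d\eta$ is at most $K(s)$. All differences are supported in a fixed bounded set, and

$$|\Delta y_{\xi\eta}|\le C\big(|\Delta y|+|\Delta p|+|\Delta q|+1_{\{\tilde v\ne v\}}\big).$$

Hence $K(s)\le Cd+C\int_0^sK$, and $K(\sigma_*)\le Cd$. Each term of (3.7) is at most $K(\sigma_*)$. The last assertion follows by joining consecutive points of a fine partition of $\gamma$ by a horizontal and a vertical step. ///

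Fix a bounded set $\Sigma_0\subset\Sigma$ outside which $y$ is independent of the controls and $g$, $L$, $\Phi$ vanish along $y$.

**Definition 3.1.** A pair $(\tilde v,\tilde w)$ is an *$\varepsilon$-variation* if $\int|\Delta n|\,d\sigma\le\varepsilon$, and $\{\tilde v\neq v\}$ is a subset of $G\cap\Sigma_0$ that meets every horizontal and every vertical line in measure at most $\varepsilon$. ///

For such a variation, $d\le C\varepsilon$. All remainders below are uniform over $\varepsilon$-variations. We write

$$\Delta_vH=H(y,p,q,\psi,\tilde v)-H(y,p,q,\psi,v).$$

**Lemma 3.2.** For $\varepsilon$-variations,

$$\iint_G\Delta(2cLP_0Q_0)=\iint_G\Delta_vH+\int\psi\cdot\Delta n\,d\sigma-\int_\gamma\beta\cdot\Delta y\,dx+o(\varepsilon).\qquad\text{--- (3.8)}$$

**Proof:** The integrand on the left is

$$H(\tilde y,\tilde p,\tilde q,\psi,\tilde v)-H(y,p,q,\psi,v)-\psi\cdot\Delta y_{\xi\eta}.$$

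The effect on $H$ of changing $v$ to $\tilde v$ at $(\tilde y,\tilde p,\tilde q)$ differs from $\Delta_vH$ by at most $C1_{\{\tilde v\ne v\}}(|\Delta y|+|\Delta p|+|\Delta q|)$. By (3.7) and Definition 3.1, this has integral $O(\varepsilon^2)$.

By bilinearity, the effect of changing $(y,p,q)$ at fixed $v$ is $H_y\Delta y+H_p\Delta p+H_q\Delta q$, with an error of at most

$$o(|\Delta y|)+C|\Delta y|\,(|\Delta p|+|\Delta q|)+C|\Delta p|\,|\Delta q|.$$

The integral of this error is $o(\varepsilon)$. For the last term, we use

$$\iint|\Delta p||\Delta q|\le\Big(\int\sup_\eta|\Delta p|\,d\xi\Big)\Big(\int\sup_\xi|\Delta q|\,d\eta\Big)\le C\varepsilon^2.$$

Now apply (3.6). ///

## 4. Side conditions on the free boundary.

The values of $v$ outside $G$ do not affect the process or its co-state. They do affect a varied process, whose domain $\tilde G$ may extend beyond $G$. By measurable selection, we choose them so that

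$$v(\xi,\eta)\ \text{ minimizes }\ L\big(T,x(B_\xi),u(B_\xi),\cdot\big)\quad\text{for }(\xi,\eta)\notin G.\qquad\text{--- (4.1)}$$

**Lemma 4.1.** Let $\Theta(t,x,u)$ be continuous, and let $i\in\{0,1\}$. For $\varepsilon$-variations,

$$\iint(1_{\tilde G}-1_G)\,2\tilde c\,\tilde\Theta\,\tilde P_i\tilde Q_0\,d\xi\,d\eta=-\int_\gamma\Theta\,R^i\,\Delta t\,dx+o(\varepsilon).\qquad\text{--- (4.2)}$$

The same holds with $\tilde P_0\tilde Q_i$ on the left and $S^i$ on the right.

**Proof:** Only a fixed bounded range of $\xi$ contributes. Let $\eta_0,\tilde\eta_0$ be the ordinates of $B_\xi,\tilde B_\xi$. The inner integral in (4.2) is the oriented integral from $\eta_0$ to $\tilde\eta_0$. Since $\tilde Q_0=\tilde t_\eta$, we have exactly

$$\int_{\eta_0}^{\tilde\eta_0}\tilde Q_0\,d\eta=T-\tilde t(B_\xi)=-\Delta t(B_\xi).\qquad\text{--- (4.3)}$$

By (2.9) and $\tilde Q_0\ge0$, the error in (4.2) is at most

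$$C\varepsilon\int\sup_\eta\big|(\tilde c\tilde\Theta\tilde P_i)(\xi,\eta)-(c\Theta P_i)(B_\xi)\big|\,d\xi,$$

where $\eta$ ranges between $\eta_0$ and $\tilde\eta_0$. All these $\eta$ satisfy $|t(\xi,\eta)-T|\le\sup|\Delta t|\le C\varepsilon$. By Lemma 3.1, removing the tildes changes the integral by $o(1)$.

As $\varepsilon\to0$, the sets $\{\eta:|t-T|\le C\varepsilon\}$ shrink to the compact interval $\{\eta:t=T\}$. On this interval $Q_0=0$. By Theorem 2.1(a), for almost every $\xi$ we also have $Q_1=0$ and $f=0$ almost everywhere on it. Hence $t,x,u,P$, which are continuous in $\eta$, are constant on this interval. The integral therefore tends to zero by dominated convergence.

The second assertion is symmetric. ///

The part of $\tilde J-J$ that comes from the boundary is

$$\mathcal B=\iint(1_{\tilde G}-1_G)\,2\tilde c\tilde L\tilde P_0\tilde Q_0+\int_{\tilde\gamma}\tilde\Phi\,d\tilde x-\int_\gamma\Phi\,dx.$$

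**Theorem 4.1.** For $\varepsilon$-variations,

$$\mathcal B\le\int_\gamma\beta\cdot\Delta y\,dx+o(\varepsilon).$$

Equality holds if $L(T,x,u,v)$ does not depend on $v$.

**Proof:** We apply Green's formula to the Lipschitz functions $\tilde\Phi,\tilde x$ between the two curves. By (2.8), this gives

$$\mathcal B=\int_\gamma(\tilde\Phi\,d\tilde x-\Phi\,dx)+\iint(1_{\tilde G}-1_G)\,\tilde c\,\big[2\tilde L\tilde P_0\tilde Q_0+\tilde\Phi_u(\tilde P_1\tilde Q_0+\tilde P_0\tilde Q_1)\big].\qquad\text{--- (4.4)}$$

By Lemma 3.1, the first term is $\int_\gamma(\tilde\Phi-\Phi)\,dx+\int_\gamma\Phi\,d(\Delta x)+O(\varepsilon^2)$. After integration by parts, it becomes

$$\int_\gamma\Phi_u\,(\Delta u-u_x\Delta x)\,dx+o(\varepsilon).$$

If $\tilde L$ is replaced by $\tilde L_*$ in the second term of (4.4), Lemma 4.1 gives

$$-\int_\gamma(L_*+\Phi_uu_t)\,\Delta t\,dx+o(\varepsilon).$$

The sum of these two expressions is $\int_\gamma\beta\cdot\Delta y\,dx+o(\varepsilon)$.

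It remains to examine the contribution of $\tilde L-\tilde L_*\ge0$. On $G\setminus\tilde G$, it is nonpositive. Between the two curves, $(\tilde t,\tilde x,\tilde u)$ is within $C\varepsilon^{1/2}$ of the value of $(t,x,u)$ at $B_\xi$. Thus (4.1) gives $\tilde L-\tilde L_*=o(1)$ uniformly on $\tilde G\setminus G$, and by (4.3) the contribution of this set is $o(\varepsilon)$.

If $L$ does not depend on $v$ at $t=T$, the last argument applies to $G\setminus\tilde G$ as well. ///

Formulae (4.3) and (4.4) hold for any two pairs of controls. Together with Lemma 3.1, they give

$$|\tilde J-J|\le Cd+\int_{-r}^r|\ell(x,\tilde w)-\ell(x,w)|\,dx.\qquad\text{--- (4.5)}$$

We transfer $\psi$ to the variables $(t,x)$ by $\Lambda$, and its initial values by $\bar x$. We then define $\varphi$ and $\chi$ by (1.4), using $R_0,S_0$ in $\varphi(0,x)$. Thus $\chi$ is bounded, and $|\varphi|\le C(1+|R|+|S|)$. Let $h(x,\omega)$ be the function (1.5).

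**Theorem 4.2.** At every conservative process, and for all $\varepsilon$-variations,

$$\tilde J-J\le\iint_G\Delta_vH\,d\xi\,d\eta+\int_{-r}^r\big[h(x,\tilde w)-h(x,w)\big]dx+o(\varepsilon).\qquad\text{--- (4.6)}$$

Equality holds if $L(T,x,u,v)$ does not depend on $v$.

**Proof:** Add Lemma 3.2 and Theorem 4.1. The integrals over $\gamma$ cancel. By the definition of $n$,

$$\psi\cdot\Delta n\,d\sigma=\big[\varphi(0,x)(\tilde w-w)+\chi(x)(\tilde w-w)^2\big]dx,$$

which gives (4.6). ///

The definition of $n$ also yields

$$\int|\Delta n|\,d\sigma\le C\int_{-r}^r(1+|u_0'|+|u_1|)\,|\tilde w-w|\,dx\le C\|\tilde w-w\|_{L^2}.\qquad\text{--- (4.7)}$$

Hence Theorem 4.2 gives differentiability through singularities, at every solution:

**Corollary 4.1.** Suppose that $g$ and $L$ do not depend on $v$, and that $\ell=0$. Then, for every control $w$ and all controls $\tilde w$ with values in $\mathbf W$,

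$$J(\tilde w)-J(w)=\int_{-r}^r\varphi(0,x)(\tilde w-w)\,dx+o(\|\tilde w-w\|_{L^2}).\quad ///$$

## 5. An extremum principle.

We combine Theorem 4.2 with diffuse variations, as in [LY], and the classical separation argument.

**Theorem 5.1.** Assume (H1)-(H4). Let $(u,v,w)$ be optimal for (2.3), or merely optimal among the feasible processes whose state is uniformly close to $u$. Then there is $(\lambda_0,\dots,\lambda_N)\ne0$ such that

$$\lambda_0\ge0,\qquad\sum_{i\ge1}\lambda_i(z_i-J_i)\le0\quad\text{for all }z\in\mathbf C,$$

and the following holds. Let $\psi$ be the co-state (3.4) for $(L,\Phi,\ell)=\sum_i\lambda_i(L_i,\Phi_i,\ell_i)$, and define $\varphi,\chi$ by (1.4). Then, for almost all $(t,x)\in[0,T]\times\mathbb R$,

$$L(t,x,u,v)+\varphi\,g(t,x,u,v)=\min_{v_1\in\mathbf V}\big[L(t,x,u,v_1)+\varphi\,g(t,x,u,v_1)\big],\qquad\text{--- (5.1)}$$

and, for almost all $x\in[-r,r]$ and all $\omega\in\mathbf W$,

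$$\ell(x,\omega)-\ell(x,w(x))+\varphi(0,x)(\omega-w(x))+\chi(x)(\omega-w(x))^2\ge0.\qquad\text{--- (5.2)}$$

If there are no constraints, we may take $\lambda_0=1$.

**Proof:** We impose (4.1) for $L_0$. By (H4), it then holds for every $L_i$. Let $\psi^i,H_i,h_i$ belong to $J_i$, and take one set $\Sigma_0$ for all $i$. For any controls $(\hat v,\hat w)$, define a vector $\delta J(\hat v,\hat w)\in\mathbb R^{N+1}$ by

$$\delta J_i=\iint_G\big[H_i(y,p,q,\psi^i,\hat v)-H_i(y,p,q,\psi^i,v)\big]+\int_{-r}^r\big[h_i(x,\hat w)-h_i(x,w)\big]dx.$$

Write $J'=(J_1,\dots,J_N)$. The set

$$\mathcal K=\operatorname{conv}\{\delta J(\hat v,\hat w)\}+\big([0,\infty)\times(J'-\mathbf C)\big)$$

is convex and contains $0$. We claim that $0$ is not an interior point.

Suppose that it is. Then $\{-\kappa\}\times\mathcal S\subset\mathcal K$ for some $\kappa>0$ and some simplex $\mathcal S\subset\mathbb R^N$ with $0$ in its interior. We decompose the vertices and interpolate affinely. This gives finitely many controls $(\hat v_l,\hat w_l)$ such that

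$$(-\kappa,e)=\sum_lb_l(e)\,\delta J(\hat v_l,\hat w_l)+\big(s(e),\,J'-z(e)\big),\qquad e\in\mathcal S.\qquad\text{--- (5.3)}$$

Here $b_l\ge0$, $\sum b_l=1$, $s\ge0$ and $z\in\mathbf C$ are affine functions of $e$.

For $0<\varepsilon<1$, divide $[0,\varepsilon)$ into consecutive intervals $I_l$ of lengths $\varepsilon b_l(e)$. Given an integer $j$, put $\tilde v=\hat v_l$ at the points of $G\cap\Sigma_0$ where the fractional part of $j(\xi+\eta)$ lies in $I_l$. Put $\tilde w=\hat w_l$ where the fractional part of $jx$ lies in $I_l$. Leave the controls unchanged elsewhere.

As $j\to\infty$, the indicator functions of these periodic sets converge weakly* to $\varepsilon b_l(e)$, uniformly in $e$. Choose $j=j(\varepsilon)$ large. By (4.7), we then have a $C\varepsilon$-variation for every $e$, and its vector $\delta J$ equals $\varepsilon\sum b_l(e)\,\delta J(\hat v_l,\hat w_l)+o(\varepsilon)$. Theorem 4.2 and (5.3) give

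$$\tilde J_0\le J_0-\kappa\varepsilon+o(\varepsilon),\qquad\tilde J'=(1-\varepsilon)J'+\varepsilon z(e)+\varepsilon\big(e+\rho_\varepsilon(e)\big),$$

where $\rho_\varepsilon\to0$ uniformly on $\mathcal S$. By (4.5), $\rho_\varepsilon$ is continuous.

For small $\varepsilon$, Brouwer's theorem provides $e\in\mathcal S$ with $e=-\rho_\varepsilon(e)$. Then $\tilde J'\in\mathbf C$ and $\tilde J_0<J_0$. By Theorem 2.1(b), the variation is a conservative process. By Lemma 3.1 and Hölder continuity, its state is within $C\varepsilon^{1/2}$ of $u$ on $[0,T]\times\mathbb R$. This contradicts optimality, and the claim follows.

Consequently, some $\lambda\ne0$ is nonnegative on $\mathcal K$. This gives the stated sign conditions, and also $\lambda\cdot\delta J(\hat v,\hat w)\ge0$ for all controls.

By (H4) and $\lambda_0\ge0$, we have $L_*=\sum\lambda_i(L_i)_*$ at $t=T$. Hence $\psi=\sum\lambda_i\psi^i$, by uniqueness in Theorem 3.1. Now change one control at a time, on an arbitrary measurable set, to a constant taken from a countable dense set. It follows that $w$ minimizes $h$ and $v$ minimizes $H$, almost everywhere.

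The first statement is (5.2). On $G\setminus\mathcal N$, the part of $H$ that depends on $v$ is $2cP_0Q_0(L+\varphi g)$. The second statement therefore gives (5.1), by Theorem 2.1(b). ///

## 6. Application to an exactly solvable problem.

Take $T=1$, $g=L=0$, $u_0=u_1=0$ and $\mathbf W=[-4,4]$. Let $c$ satisfy (H1), and let

$$c(u)=(1-u)^{-2}\ \text{ for }|u|\le\tfrac12,\qquad\Phi=\tfrac12u^2-u\ \text{ for }|x|\le r+c_+.$$

Choose $r\le c_-/128$. By (2.2), the energy $\frac12(\mu^t+\nu^t)(\mathbb R)$ equals $\mathcal E=\int w^2\le c_-/4$. Hence

$$\|u(t)\|_\infty^2\le\|u(t)\|_{L^2}\|u_x(t)\|_{L^2}\le\mathcal E/c_-\le\tfrac14.$$

Since $c'\ne0$ in this range, $\int(u_t^2+c^2u_x^2)\,dx=\mathcal E$ for almost all $t$.

We test (1.2) with $u-1$ times a function of $t$. This is legitimate because $u$ is continuous and belongs to $H^1$. Using $(1-u)c'=2c$, we obtain

$$\frac{d^2}{dt^2}\int\big(\tfrac12u^2-u\big)\,dx=\int\big(u_t^2-c^2u_x^2+(1-u)cc'u_x^2\big)\,dx=\mathcal E.$$

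Therefore, for every control,

$$J=\int_{-r}^r\big[\ell(x,w)-w+\tfrac12w^2\big]\,dx.\qquad\text{--- (6.1)}$$

*The quadratic term cannot be omitted.* Let $\ell=w-w^2/4$. By (6.1), the unique optimal control is $w=0$, with $u=0$. For $|x|\le r+t$, equation (3.4) gives

$$\psi_1=\psi_2=0,\qquad\psi_3=-2(1-t),\qquad\psi_4=\psi_5=\tfrac12(1-t)^2.$$

Thus $\varphi=t-1$, which is the classical adjoint state, and $\chi=1/2$. Condition (5.2) reads $\omega^2/4\ge0$. Without $\chi$, it would read $-\omega^2/4\ge0$, which is false.

The usual pointwise principle is already known to fail for initial controls of semilinear systems, where it is replaced by auxiliary control problems along characteristics [AP]. For (1.2), the whole correction is the single quadratic term.

*Optimal solutions can blow up.* Let $\ell=-3w$. By (6.1), the unique optimal control is $w=4$. Consider a vertical line with $|\bar x(\xi)|<r$. As long as $P_0>0$, (2.5) shows that $R=P_1/P_0$ satisfies

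$$R_\eta=k(R^2Q_0-Q_2),\qquad\tfrac13\le k\le1.$$

Integrating the identity $(cP_2)_\eta+(cQ_2)_\xi=0$ over $D(\xi,\eta)$ gives $\int Q_2\,d\eta\le\mathcal E/c_-\le1/4$. Hence

$$R\ge\tfrac{15}4+\tfrac13\int R^2\,dt$$

along the line. So $P_0$ vanishes at some time $t\le4/5$. Since $P\neq0$ (appendix A), $R^2=P_2/P_0$ tends to infinity there. As $R$ can increase only where $Q_0>0$, it follows that $R\notin L^\infty((0,1)\times\mathbb R)$. The optimal solution thus has bounded initial derivatives but is not Lipschitz continuous.

## Appendix A: solvability of the Goursat-Darboux system.

We prove parts (a), (b) and (d) of Theorem 2.1, and formula (2.9). Steps 1-5 adapt [BZ, HR] to the presence of a source.

*Step 1: local solvability and identities.* Regard $y_{\xi\eta}\in L^\infty$ as the unknown in (2.6) and (2.7). Since $f$ is locally Lipschitz, the contraction principle gives a unique solution on a thin strip $0\le\xi+\eta\le\delta$. The solution extends as long as $p,q$ remain bounded. Uniqueness also holds on each triangle $D(\xi,\eta)$.

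On the line $\xi+\eta=0$, we have $2cP=\bar x'(1,R_0,R_0^2)$ and $2cQ=\bar x'(1,S_0,S_0^2)$. Since $c_\eta=4kcQ_1$ and $c_\xi=4kcP_1$, the equations for $P$ and $Q$ are equivalent to

$$(cP)_\eta=cF(P,Q),\qquad(cQ)_\xi=cF(Q,P),\qquad\text{--- (A.1)}$$

where

$$F(P,Q)=\begin{pmatrix}2k(P_0Q_1-P_1Q_0)\\ gP_0Q_0-k(P_2Q_0-2P_1Q_1+P_0Q_2)\\ 2gP_1Q_0+2k(P_2Q_1-P_1Q_2)\end{pmatrix}.$$

The first components give $(cP_0)_\eta=f^2=-(cQ_0)_\xi$. Together with the initial values, this yields $x_\xi=cP_0$ and $x_\eta=-cQ_0$.

A direct calculation gives

$$\partial_\eta(P_0P_2-P_1^2)=-4kQ_1(P_0P_2-P_1^2),$$

so $P$ stays on the cone $P_1^2=P_0P_2$. As a nonzero solution of a linear equation in $\eta$, it never reaches the vertex. Hence $P_0,P_2\ge0$. The same argument applies to $Q$, and (2.8) follows.

*Step 2: global bounds.* Integration of (2.8) along horizontal and vertical lines gives

$$c_-t\le x-\bar x(-\eta)\le c_+t,\qquad c_-t\le\bar x(\xi)-x\le c_+t.\qquad\text{--- (A.2)}$$

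Therefore $t\le\sigma_*/(2c_-)$, and $t\ge T+1$ when $\xi+\eta=\sigma_*$. With $g_+=1+\sup|g|$, (A.1) and (2.8) give

$$\begin{aligned}&\partial_\eta\big[e^{-t}c(P_2+g_+^2P_0)\big]+\partial_\xi\big[e^{-t}c(Q_2+g_+^2Q_0)\big]\\&\qquad=-e^{-t}c\big[Q_0(P_2-2gP_1+g_+^2P_0)+P_0(Q_2-2gQ_1+g_+^2Q_0)\big]\le0.\end{aligned}$$

Integration over $D(\xi,\eta)$ bounds $\int|P|\,d\xi$ on horizontal lines and $\int|Q|\,d\eta$ on vertical lines. Since $|P_\eta|+|Q_\xi|\le C|P||Q|$, Gronwall's inequality bounds $P$ and $Q$, and hence $f,p,q$. The bounds depend on $g$ only through $\sup|g|$. The solution therefore exists on all of $\Sigma$.

If $[\bar x(-\eta),\bar x(\xi)]$ does not meet $(-r,r)$, uniqueness gives $f=0$ and $u=P_2=Q_2=0$ on $D(\xi,\eta)$. So $y$ is independent of the controls outside a bounded set. By (A.2), this also gives the support condition in Definition 2.1.

*Step 3: the degenerate set.* Where $P_0=0$ we have $P_1=0$. Thus $f^3=\partial_\eta P_1=0$ almost everywhere on this set, which means $kP_2Q_0=0$. By (2.8), $kP_2Q_1=0$ as well. Every other term of $f$, $F(P,Q)$ and $F(Q,P)$ contains $P_0$ or $P_1$. Arguing symmetrically where $Q_0=0$, we obtain

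$$f=0,\quad F(P,Q)=F(Q,P)=0,\quad kP_2Q_0=kP_0Q_2=0\qquad\text{a.e. on }\mathcal N.\qquad\text{--- (A.3)}$$

This completes (a).

*Step 4: the map $\Lambda$.* Any two points of $\Sigma$ can be joined in $\Sigma$ by a monotone staircase path. By (2.8), either $t$ or $x$ is monotone along this path. Since $|P_1|\le CP_0^{1/2}$ and $|Q_1|\le CQ_0^{1/2}$, the Cauchy-Schwarz inequality shows that, on bounded sets, the increment of $y^3$ is at most $C$ times the square root of the increment of $\Lambda$. Thus $y^3=u\circ\Lambda$ with $u$ Hölder continuous of exponent $1/2$.

If the two points are distinct and have the same image, then $t$ or $x$ is constant along the path. Neither point can then be a point of differentiability of $\Lambda$ with $t_\xi t_\eta>0$.

For $0<\tau\le T$, the boundary of $\{t<\tau\}$ in $\Sigma$ is a connected curve. By (A.2), $x$ takes all real values on it. The Jacobian of $\Lambda$ is $-2cP_0Q_0$, so the area formula now gives the first assertion of (b). It also shows that $\Lambda(\mathcal N)$ is a null set.

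*Step 5: the balance laws.* Define $R=P_1/P_0$ and $S=Q_1/Q_0$ off $\mathcal N$. By the area formula, they are square integrable in $(t,x)$. For a test function $\zeta(t,x)$ supported in $0<t<T$,

$$\iint u\,\frac{\partial(\zeta,x)}{\partial(\xi,\eta)}=-\iint\zeta\,\frac{\partial(u,x)}{\partial(\xi,\eta)},$$

and the same holds with $t$ in place of $x$. These Jacobians vanish on $\mathcal N$. The two identities therefore say that $u_t=(R+S)/2$ and $u_x=(R-S)/(2c)$.

Next, for $\zeta\in C_c^1([0,T]\times\mathbb R)$, we integrate

$$\partial_\eta(2c\zeta P)=2cPQ_0(\zeta_t-c\zeta_x)+2c\zeta F(P,Q)\qquad\text{--- (A.4)}$$

over $G$. Off $\mathcal N$, we have $F(P,Q)=P_0Q_0(-c_x,a_1,a_2)$. If $\zeta$ vanishes at $t=T$, we obtain from (A.3) the equations (2.2) for $R$ and for the measure $\mu=\Lambda_\#(2cP_2Q_0\,d\xi\,d\eta)$, with the correct initial values.

The measure $\mu$ is $R^2dx\,dt$ plus a singular part on which $k=0$, by (A.3). It solves a continuity equation with bounded velocity and integrable source. Hence it has the form $\mu^t\,dt$, with $\mu^t$ weakly continuous and of bounded mass. In particular, $R\in L^\infty(0,T;L^2)$. The treatment of $S$ and $\nu$ is symmetric, and (b) is proved.

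For general $\zeta$, comparison of (A.4) with these equations gives

$$\int(2c\zeta P_i)(B_\xi)\,d\xi=\int\zeta(T,x)R(T,x)^i\,dx,\qquad i=0,1.$$

The case $i=0$ shows that $P_0\,d\xi$ does not charge the arcs of $\gamma$ on which $x$ is constant. By (2.8), neither does $P_1\,d\xi$. This and the symmetric argument prove (2.9).

*Step 6: prescribed controls.* Extend $v(t,x)$ by a constant for $t>T$, and let $\hat g(t,x,u)=g(t,x,u,v(t,x))$. Put $\|a\|^2=\iint\sup_u|a|^2\,dx\,dt$, with $t$ and $u$ restricted to the bounded ranges given by step 2. Choose smooth, uniformly bounded functions $g_j(t,x,u)$, vanishing for $|x|\ge r$, with $\|g_j-\hat g\|\to0$. After passing to a subsequence, the corresponding solutions $y_j$ converge uniformly.

In (2.5), the source multiplies the vector $\Pi=(0,0,P_0Q_0,2P_1Q_0,2P_0Q_1)$, and $|\Pi|\le C(P_0Q_0)^{1/2}$. By the area formula, $\iint|a(y_j)\Pi_j|\le C\|a\|$ for $a$ supported in $|x|\le r$. Hence, for fixed $i$, the difference $g_j(y_j)\Pi_j-g_l(y_l)\Pi_l$ equals $g_i(y_j)(\Pi_j-\Pi_l)$ plus a remainder whose $L^1$ norm is at most

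$$C\|g_j-g_i\|+C\|g_l-g_i\|+C\sup|g_i(y_j)-g_i(y_l)|.$$

Apply the Gronwall argument of Lemma 3.1, let $j,l\to\infty$, and then let $i\to\infty$. It follows that $(y_j)_{\xi\eta}$ is a Cauchy sequence in $L^1$.

The limit $y$ satisfies (2.8), so step 4 applies to it. The same splitting shows that $y$ solves (2.6) with the control $v\circ\Lambda$. By (b), this proves existence in (d). Uniqueness, when $g$ does not depend on $v$, follows from (a) and (c). ///

## Appendix B: characteristic coordinates for a conservative process.

We prove Theorem 2.1(c). The energy coordinate of step 1 and the weighted distance of step 2 are taken from [BCZ]. Since that paper has no source term, we give the whole argument.

Write $b=-c(u)$ and $Ia(t,x)=\int_{-\infty}^xa(t,x')\,dx'$. A superscript $\delta$ denotes convolution in $x$ with a standard mollifier $\varrho_\delta$.

*Step 1: the energy coordinate.* Let $Y(t,x)=x+\mu^t((-\infty,x))$. Its generalized inverse $X(t,\alpha)$ is non-decreasing and 1-Lipschitz in $\alpha$. By Definition 2.1(ii), for almost all $(t,\alpha)$,

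$$\text{either}\quad X_\alpha=\frac1{1+R^2(t,X)},\qquad\text{or}\quad X_\alpha=0\ \text{ and }\ c'(u(t,X))=0.\qquad\text{--- (B.1)}$$

A product $a(t,X)X_\alpha$ is understood to vanish where $X_\alpha=0$. By (2.2), $Y_t+bY_x=\Gamma$, where $\Gamma=b+Ia_2$. Put $\hat\Gamma(t,\alpha)=\Gamma(t,X)$.

We claim that, if $z\in L^\infty(0,T;L^2_{loc})$ solves $z_t+(bz)_x=a\in L^1$, then $\hat z=z(t,X)X_\alpha$ solves

$$\hat z_t+(\hat\Gamma\hat z)_\alpha=a(t,X)X_\alpha.$$

To see this, note that $Y^\delta_t+bY^\delta_x=\Gamma^\delta+r_\delta$, where

$$r_\delta(t,x)=\int\big[b(t,x)-b(t,x')\big]\varrho_\delta(x-x')\,\big(dx'+d\mu^t(x')\big).$$

Since $b$ is Hölder continuous in $x$ with exponent $1/2$, we have $|r_\delta|\le C\delta^{1/2}(1+\mu^\delta)$. Thus $r_\delta$ is bounded in $L^2_{loc}$ and tends to zero in $L^1_{loc}$. Approximating $z$ in $L^2_{loc}$ by bounded functions, we find that $zr_\delta\to0$ in $L^1_{loc}$. Now test the equation for $z$ with $\zeta(t,Y^\delta)$, let $\delta\to0$, and substitute $x=X(t,\alpha)$. This proves the claim.

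We apply the claim to $z=1$ and $z=R$, and integrate in $\alpha$ from $-\infty$. With $Z=(IR)(t,X)$, we obtain

$$X_t+\hat\Gamma X_\alpha=b(t,X),\qquad Z_t+\hat\Gamma Z_\alpha=(Ia_1)(t,X).\qquad\text{--- (B.2)}$$

By (B.1), $Z$ is Lipschitz in $\alpha$. The function $Ia_1$ is bounded, and $\sup_x|\Gamma|$ is integrable in $t$. Hence $X$ and $Z$ become Lipschitz in both variables after the change of time $ds=(1+\sup_x|\Gamma|)\,dt$.

*Step 2: the flow.* By Carathéodory's theorem, the equation $\dot\alpha=\hat\Gamma(t,\alpha)$ has a solution on $[0,T]$ through every point. The derivative $\hat\Gamma_\alpha=(b_x+a_2)(t,X)X_\alpha$ is integrable. By (B.1), where $X_\alpha>0$,

$$|\hat\Gamma_\alpha|\le C_0\big(1+S^2(t,X)\big).$$

The functions

$$\Omega_\delta=I(\nu^\delta)-t-\int_0^t\|a_2'(t',\cdot)\|_{L^1}\,dt'$$

are bounded uniformly in $\delta$. By (2.2), they satisfy $(\partial_t+b\partial_x)\Omega_\delta\le-1-2c_-\nu^\delta$.

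Let $C_1=C_0\max\{1,1/(2c_-)\}$ and $\theta_\pm=\exp(\pm C_1\Omega_\delta(t,X))$. By (B.2),

$$\pm\big[\partial_t\theta_\pm+\partial_\alpha(\hat\Gamma\theta_\pm)\big]\le\theta_\pm\Big[|\hat\Gamma_\alpha|-C_0\big(1+\nu^\delta(t,X)\big)\Big]^+.$$

The right-hand side is at most $C|\hat\Gamma_\alpha|$. It tends to zero almost everywhere, because $\nu^\delta\to S^2$ almost everywhere in $(t,x)$ and $\hat\Gamma_\alpha=0$ where $X_\alpha=0$. Hence it tends to zero in $L^1$.

For two solutions $\alpha_1\le\alpha_2$,

$$\frac d{dt}\int_{\alpha_1}^{\alpha_2}\theta_\pm\,d\alpha=\int_{\alpha_1}^{\alpha_2}\big[\partial_t\theta_\pm+\partial_\alpha(\hat\Gamma\theta_\pm)\big]\,d\alpha.$$

Integrating in $t$ and letting $\delta\to0$, we get

$$C^{-1}(\alpha_2-\alpha_1)(0)\le(\alpha_2-\alpha_1)(t)\le C(\alpha_2-\alpha_1)(0).$$

Any two solutions can be replaced by their minimum and maximum. Therefore solutions are unique, and the flow is bi-Lipschitz.

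*Step 3: equations along characteristics.* Let $\alpha(t,\xi)$ be the solution with initial value $Y(0,\bar x(\xi))$. The derivative of this initial value is $(1+R_0^2)\bar x'$, which is bounded and almost everywhere positive. Define

$$M(t,\xi)=(M_0,M_1,M_2)=(X,\ Z,\ \alpha-X)\quad\text{at }(t,\alpha(t,\xi)).$$

This function is Lipschitz in $\xi$. By steps 1 and 2, the chain rule applies along almost every trajectory, and (B.2) gives

$$\partial_tM=(b,\ Ia_1,\ Ia_2)(t,M_0).\qquad\text{--- (B.3)}$$

By continuity, the integrated form of (B.3) holds for every $\xi$.

The $\xi$-derivative of the right-hand side is integrable in $(t,\xi)$. We apply Lebesgue's differentiation theorem for functions with values in $L^1(0,T)$. It shows that, for almost all $\xi$, the derivative $m=\partial_\xi M$ exists for every $t$, is absolutely continuous in $t$, and satisfies

$$\partial_tm=(b_x,a_1,a_2)(t,M_0)\,m_0,\qquad m(0,\xi)=\bar x'(1,R_0,R_0^2).\qquad\text{--- (B.4)}$$

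By (B.1), for almost all $(t,\xi)$,

$$\text{either}\quad m_0>0,\ \ m=m_0(1,R,R^2),\qquad\text{or}\quad m_0=m_1=0,\ \ k=0.\qquad\text{--- (B.5)}$$

In particular, $m_1^2=m_0m_2$ for almost all $\xi$ and all $t$.

We repeat steps 1-3 with $(c,S,\nu)$ in place of $(-c,R,\mu)$, building the weight from $\int_x^\infty\mu^\delta$ and starting from $\bar x(-\eta)$. This gives $M'(t,\eta)$ with

$$M_1'=(IS)(t,M_0'),\qquad\partial_tM'=(c,\ Ia_1,\ Ia_2')(t,M_0').$$

The function $m'=-\partial_\eta M'$ satisfies the analogues of (B.4) and (B.5).

*Step 4: the Goursat-Darboux system.* Let

$$G'=\{(\xi,\eta):\xi+\eta\ge0,\ M_0(T,\xi)<M_0'(T,\eta)\}.$$

This set lies in $\Sigma$, and it contains $D(\xi,\eta)$ together with each of its points. Since $\partial_t(M_0'-M_0)\ge2c_-$, the equation $M_0(t,\xi)=M_0'(t,\eta)$ defines a Lipschitz function $t(\xi,\eta)$ on $G'$. Let $x(\xi,\eta)$ be the common value, and put

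$$P=\frac{m(t,\xi)}{2c},\qquad Q=\frac{m'(t,\eta)}{2c}.$$

The derivatives $\partial_tM_0$ and $\partial_tM_0'$ are continuous. Differentiating the defining equation therefore gives $t_\xi=P_0$, $t_\eta=Q_0$, $x_\xi=cP_0$ and $x_\eta=-cQ_0$.

Let $\mathcal C(u)=\int_0^uc$. Since $R-S=2\mathcal C(u)_x$, we have

$$2\mathcal C(u)=M_1(t,\xi)-M_1'(t,\eta).$$

Hence $u$ is Lipschitz in $(\xi,\eta)$. Fix $\eta$, and let $\xi_1<\xi_2$ have crossing times $t_1\le t_2$. By (B.3) and its analogue for $M'$, the increment of $2\mathcal C(u)$ is

$$M_1(t_1,\xi_2)-M_1(t_1,\xi_1)+\int_{t_1}^{t_2}\!\int_{M_0'(t,\eta)}^{M_0(t,\xi_2)}a_1\,dx\,dt.$$

For $t\in[t_1,t_2]$, we have $M_0(t,\xi_1)\le M_0'(t,\eta)\le M_0(t,\xi_2)$. So the last integral is bounded in absolute value by $\int_{\xi_1}^{\xi_2}\int_{t_1}^{t_2}|\partial_tm_1|\,dt\,d\xi$. This is $o(\xi_2-\xi_1)$ when $\xi_1$ is one of the Lebesgue points of step 3. Thus $u_\xi=P_1$, and symmetrically $u_\eta=Q_1$.

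By (B.4), $(cP)_\eta$ equals $cP_0Q_0(b_x,a_1,a_2)$ where $P_0Q_0>0$, and it vanishes elsewhere. A null set in $(t,\xi)$ pulls back to a null subset of $\{Q_0>0\}$, so (B.5) holds almost everywhere on that set. Its analogue for $m'$ holds almost everywhere on $\{P_0>0\}$. There are three cases.

- If $P_0Q_0>0$, these relations give $F(P,Q)=P_0Q_0(b_x,a_1,a_2)$.
- If exactly one of $P_0,Q_0$ vanishes, then $k=0$ and the terms containing $g$ vanish. Hence $F(P,Q)=0$.
- If $P_0=Q_0=0$, then $P_1=Q_1=0$, and again $F(P,Q)=0$.

This proves the first equation of (A.1), and the second is symmetric. Put $y^4=\int_{-\eta}^\xi P_2\,d\xi'$ and $y^5=\int_{-\xi}^\eta Q_2\,d\eta'$. Then $y=(t,x,u,y^4,y^5)$ solves (2.6) on $G'$, with bounded derivatives and with the control $v\circ\Lambda$.

Extend this control arbitrarily to $\Sigma$. By uniqueness, the solution given by Theorem 2.1(a) agrees with $y$ on $G'$. Its time component is monotone and equals $T$ on the upper boundary of $G'$, so $G=G'$. The process that it defines is the given one. ///
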